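# Certifying Dodgson Winners of Random Elections: An Algorithm above $\log^3 m$ Voters and Conditional Hardness Just Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dodgson rule is the standard example of a voting rule that is hard in the worst case and easy on average. Under Impartial Culture with $m$ alternatives, a greedy algorithm finds and certifies the winner once the number $n$ of voters is of order $m^2\log m$.

We show that exponentially fewer voters suffice. If $n=\omega(\log^3m\,(\log\log m)^2)$, a polynomial-time algorithm that never returns a wrong answer finds the Dodgson winner with probability $1-o(1)$. The exponent 3 is optimal, assuming that certain Gaussian mixtures ("parallel pancakes") are subexponentially hard to detect from polynomially many samples. Under this assumption, for $n=\lceil(\ln m)^\gamma\rceil$ with $\gamma$ slightly below 3, no such algorithm succeeds with constant probability. The hardness extends to the Dodgson score and to every neutral semi-random model. We also prove Xia and Zheng's conjecture that the Young score is easy on average whenever $n\ge C_0\log^3m$, for an absolute constant $C_0$.

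## 1 Introduction

Winner determination under the Dodgson rule is NP-hard [2] and indeed $\Theta_2^p$-complete [11]. The usual response is that hard instances are rare. Under *Impartial Culture (IC)*, where rankings are independent and uniform, simple greedy algorithms succeed in large electorates [12, 13]. The algorithm of Homan and Hemaspaandra [12] is *errorless*: it may declare failure, but it never gives a wrong answer. Its guarantee needs $\Omega(m^2\log m)$ voters.

Xia and Zheng [15] studied the problem in semi-random models, where an adversary chooses each voter's distribution. They extended the greedy guarantee to models close to IC. They also proved hardness, unless NP $=$ ZPP, for models in which the adversary can almost fix the top $m^{\Omega(1)}$ positions of a ranking. They asked what happens without this concentration condition, proposed classifying the models in which winner determination is easy, and conjectured that the Young score is easy on average.

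Their hard and easy cases differ in two ways. The hard case has a strong adversary, and it has far more alternatives than voters, as in recommender systems and information retrieval. This leads to our question:

> *How many voters make a random Dodgson election easy, and is any adversary needed to make it hard?*

**Our contributions.** For errorless algorithms we locate the answer at about $\log^3m$ voters. The upper bound is unconditional, and the lower bound rests on a hypothesis from high-dimensional statistics.

Theorem 1 shows that no adversary is needed. Under Assumption 1, for $n=\lceil(\ln m)^\gamma\rceil$ with $\gamma$ slightly below 3, no errorless polynomial-time algorithm finds a Dodgson winner with constant probability. This holds under IC and under every other neutral model. The score problem of [15], which quantifies over all $n$, is then hard under every neutral model as well. Our hypothesis is stronger than NP $\ne$ ZPP, but we need no concentration condition.

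Theorem 2 shows that under IC an errorless polynomial-time algorithm finds the winner with probability $1-o(1)$ for all $n=\omega(\log^3m\,(\log\log m)^2)$. It certifies the winner without computing any exact score.

Theorem 3 shows that under IC the exact Young score is easy for $n\ge C_0\log^3m$.

### 1.1 Related Works and Discussions

**Algorithms for the Dodgson rule.** The closest positive results are [12, 13, 15]. The failure bound in [12] is $2(m^2-m)e^{-n/(8m^2)}$. We use the linear relaxation of the integer program in [2], which Caragiannis et al. [6] rounded at random to obtain an $O(\log m)$ approximation. We show that on random elections the rounding loss is smaller than the winner's lead. Lower bounds on such leads are central to the smoothed analysis of Beier and Vöcking [3], and ours uses a coupling in the spirit of Chatterjee [7].

**Average-case hardness.** We use *quiet planting*, following the approach to certification of Bandeira, Kunisky and Wein [1]. An unusually good solution is hidden in an instance that still looks random, so an errorless algorithm cannot rule it out. Our source problem is due to Diakonikolas, Kane and Stewart [8]. We know of no earlier hardness result for the Dodgson rule under IC.

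## 2 Model and Preliminaries

**Basics of voting.** A profile consists of $n$ rankings of $m$ alternatives. A Condorcet winner beats every other alternative by a strict majority. The *Dodgson score* of $c$ is the fewest adjacent swaps that make $c$ the Condorcet winner, and a *Dodgson winner* minimizes this score. The *Young score* of $c$ is the largest size of a set of voters among whom $c$ is the Condorcet winner. DodgsonScore asks whether the Dodgson score of $c$ is at most $t$.

**Semi-random complexity analysis.** A randomized algorithm is *errorless* if on every input it returns either a correct answer or "Failure". It *succeeds* when it returns an answer.

**Definition 1 (Single-agent preference model [14]).** A model specifies, for each $m$, a nonempty set $\Pi_m$ of distributions over rankings. It is *neutral* if $\Pi_m$ is closed under renaming alternatives. An adversary picks a member of $\Pi_m$ for each voter, and the rankings are drawn independently.

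The algorithm is not told the adversary's choice, and its success probability is the minimum over all such choices. IC is the model containing only the uniform distribution.

**Definition 2 (Semi-Random-DodgsonScore [15]).** The task is to decide DodgsonScore by an errorless algorithm that succeeds with probability at least $1-1/m$, for every $n$, $c$ and $t$.

**Positions and lifts.** We generate IC from independent uniform *positions* $X_{i,a}\in[0,1]$, where voter $i$ prefers smaller positions. The *column* of $a$ is $X_a\in[0,1]^n$. Write $|\cdot|$ for the $\ell_1$ norm, $U$ for a uniform column, and
$$H=\lceil n/2\rceil,\qquad S_q(x)=\#\{i:x_i<q_i\}.$$
A *lift* of $c$ is a vector $0\le q\le X_c$. It raises $c$ in vote $i$ above all alternatives with position at least $q_i$. Its *length* is $|X_c-q|$ and its *cost* is the number of swaps used. It is *feasible* if $S_q(X_b)<H$ for all $b\ne c$. Only upward moves of $c$ are needed, so the Dodgson score is the least cost of a feasible lift.

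**Asymptotic notation.** Throughout,
$$L=\ln m,\qquad \tau=\sqrt{L/n},\qquad R=\sqrt{nL}.$$
We let $m\to\infty$ with $n\ge L^2$, so $\tau\to0$. "With high probability" (w.h.p.) means with probability $1-o(1)$. We suppress the rounding of real numbers to finite precision.

A column $x$ is *regular* if $\big||x|-n/2\big|\le R/2$ and every interval $J\subseteq[0,1]$ contains $n\cdot\mathrm{length}(J)\pm4R$ of its entries. A centered uniform variable has moment generating function at most $e^{\lambda^2/24}$. Together with the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, this gives
$$\Pr[U\text{ is not regular}]=O(m^{-3/2}).\tag{1}$$
If $x$ is regular and the functions $f_i:[0,1]\to[0,1]$ satisfy $\sum_i\int|f_i-\mathbf 1_{[0,x_i)}|=o(n)$, then
$$\operatorname{Var}\sum_if_i(U_i)=\sum_ix_i(1-x_i)+o(n)=n/6+o(n).\tag{2}$$

We also need the fact that the Chernoff bound is nearly tight. Its standard proof is in Appendix A.

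**Lemma 1.** *Let $S$ be a sum of $n$ independent $[0,1]$-valued variables, with mean $\mu$ and variance $\sigma^2\ge n/10$. Let $0\le z-\mu=O(R)$. There is $\theta\ge0$ with $\theta=(z-\mu)/\sigma^2+o(\tau)$ such that*
$$\Pr[S\ge z]\le\mathbb E e^{\theta(S-z)}\le n\Pr[S\ge z].$$
*Moreover, $\Pr[S\ge z]$ and $\mathbb Ee^{\theta(S-z)}$ both have the form $\exp\!\big(-\frac{(z-\mu)^2}{2\sigma^2}+o(L)\big)$.*

## 3 Semi-Random Hardness under Every Neutral Model

Let $\xi_k$ have the $k$-point Gauss–Hermite distribution, which shares its first $2k-1$ moments with $\mathcal N(0,1)$. Let $A_k$ be the law of $(\xi_k+g)/\sqrt2$, where $g$ is an independent standard Gaussian. It has the same first $2k-1$ moments. For a unit vector $v\in\mathbb R^N$, the *parallel pancakes* distribution $P_{k,v}$ is $A_k$ along $v$ and an independent standard Gaussian on $v^\perp$.

**Assumption 1 (Hardness of parallel pancakes, with exponent $\delta$).** For every constant $C$ there is a constant $k$ such that no randomized test using $N^C$ samples and time $\exp(N^\delta)$ distinguishes $\mathcal N(0,I_N)$ from $P_{k,v}$, for a hidden uniformly random $v$, with a fixed positive advantage for all large $N$.

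This problem is the hard instance of [8] for learning Gaussian mixtures. Their correlation bound gives the statistical-query analogue of Assumption 1 for every $\delta<1$, and sum-of-squares lower bounds appear in [9]. Variants with a growing number of components are as hard as lattice problems [5, 10], but those reductions do not imply Assumption 1.

**Theorem 1 (Semi-random hardness of the Dodgson rule).** *Suppose Assumption 1 holds for some $\delta\in(1/2,1)$. Fix $\gamma\in[1+1/\delta,3)$ and let $n=\lceil(\ln m)^\gamma\rceil$. Under every neutral model, including IC:*

1. *for no constant $\varepsilon>0$ does an errorless polynomial-time algorithm find a Dodgson winner with probability at least $\varepsilon$ for all large $m$;*
2. *Semi-Random-DodgsonScore has no polynomial-time algorithm, even for this $n$.*

**Proof.**

**Overview of the proof.** In a neutral model the adversary may rename each voter's distribution by an independent uniform permutation, which produces IC. It therefore suffices to treat IC.

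We turn an algorithm Alg for either task into a test. The test picks a strong alternative $c$ and encodes one sample in each of the few alternatives that could block a cheap lift of $c$. Gaussian samples leave the election essentially uniform, and then Alg rarely returns $c$. Pancake samples make $c$ the unique winner.

The only property of $P_{k,v}$ we use is its light tail along $v$. The density of $\mathcal N(\mu,1/2)$ relative to $\mathcal N(0,1)$ is $\sqrt2e^{-y^2/2+2\mu y-\mu^2}\le\sqrt2e^{3\mu^2}e^{-y^2/4}$. So there is a constant $M_k$ such that, for every real $\zeta$,
$$\frac{dP_{k,v}}{d\mathcal N(0,I_N)}(g)\le M_ke^{-\langle v,g\rangle^2/4}\le M_ke^{\zeta^2-\zeta\langle v,g\rangle}.\tag{3}$$

Given $N$, let $m$ be the largest integer with $3000\,\tau^{-2}\ln n\le N$, and put $G=\lceil5\tau^{-1}\ln n\rceil$. Since $2<\gamma<3$,
$$\tau^2N=(3000+o(1))\ln n,\quad G=o(N),\quad N=o(R),\quad n\le N^2,\quad L=o(N^\delta).\tag{4}$$
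In particular, time $m^{O(1)}$ is within the budget of Assumption 1.

**Step 1. Define a proxy for the score.** Put
$$\Psi(q)=\inf_{\theta\ge0}\mathbb Ee^{\theta(S_q(U)-H)},\qquad Q=\{q\in[0,1]^n:\Psi(q)\le n^4/m\}.$$
Let $d(x)$ be the $\ell_1$ distance from $x$ to $Q$, and let $\beta(x)=\lceil d(x)\rceil$. Both are invariant under permuting coordinates. Let $x^{(j)}$ be obtained from $x$ by removing total mass $j$, emptying the smallest coordinates first.

**Claim 1.** *$\beta(x)$ is the least integer $j\ge 0$ with $x^{(j)}\in Q$, and so is efficiently computable. If $x$ is regular, then $0.07R\le\beta(x)\le1.1R$ and*
$$H-|x^{(\beta(x))}|=(1/\sqrt3+o(1))R.$$

*Proof.* The set $Q$ is closed downwards, so only points $q\le x$ matter for $d(x)$. The vector $x^{(j)}$ majorizes every $0\le q\le x$ with $|x-q|=j$. Since
$$\ln\mathbb Ee^{\theta S_q(U)}=\sum_i\ln\big(1+(e^\theta-1)q_i\big)$$
is symmetric and concave in $q$, the vector $x^{(j)}$ minimizes it among these $q$, for every $\theta\ge0$. This proves the first statement. Evaluating $\Psi$ is a one-dimensional convex minimization.

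For regular $x$ and $j\le2R$, Lemma 1 and (2) give
$$\ln\Psi(x^{(j)})=-3\max(0,H-|x|+j)^2/n+o(L).$$
Comparing with $\ln(n^4/m)=-L+o(L)$ proves the rest. ∎

Let $p$ minimize $\beta$ among $\lfloor m/n^2\rfloor$ independent uniform columns. Its density $f$ is at most $m/n^2$, so $p$ is regular w.h.p. by (1).

**Claim 2.** *W.h.p., each of $m-1$ further independent uniform columns $x$ satisfies $\beta(x)\ge\beta(p)-G+10$.*

*Proof.* Let $z_0$ be the least $z$ with $\Pr[d(U)\le z]\ge1/(nm)$. With probability at least $1-1/n$, all the further columns have $d(x)\ge z_0$.

Let $\Phi$ be the standard Gaussian distribution function. The map $g\mapsto d(\Phi(g_1),\dots,\Phi(g_n))$ is $\sqrt n$-Lipschitz in the Euclidean norm. The Gaussian isoperimetric inequality [4] says that the $y'$-neighborhood of a set of measure at least $\Phi(y)$ has measure at least $\Phi(y+y')$. Take $\Phi(y)=1/(nm)$ and $y'=4\ln n/\sqrt L$. Since $y\sim-\sqrt{2L}$, the derivative of $\ln\Phi$ is at least $\sqrt L$ on $[y,y+y']$. Hence
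$$\Pr[d(U)\le z_0+4\tau^{-1}\ln n]\ge n^3/m.$$
So w.h.p. $\beta(p)\le z_0+4\tau^{-1}\ln n+1\le z_0+G-10$. ∎

**Step 2. Construct the profile.** Suppose $p$ is regular. Write $\beta=\beta(p)$ and $r=p^{(\beta+N-G)}$. Apply Lemma 1 to $S_{p^{(\beta)}}(U)$ with $z=H$. By Claim 1 it gives
$$\theta=(2\sqrt3+o(1))\tau,\qquad \mathbb Ee^{\theta(S_{p^{(\beta)}}(U)-H)}\le n^5/m.$$
Put $u=e^\theta-1$, and note that $\theta^2N=(36000+o(1))\ln n$.

By regularity, the entries of $p$ below $4\sqrt\tau$ have total mass above $2R$, so $r$ differs from $p$ only in such entries. On $[0,4\sqrt\tau]$ the derivative of $\ln(1+uy)$ is at least $u-4u^2\sqrt\tau$. Therefore
$$\Gamma:=e^{Nu}\,\mathbb Ee^{\theta(S_r(U)-H)}\le\frac{n^5}m\,e^{Gu+4Nu^2\sqrt\tau}\le\frac{n^{23}}m.\tag{5}$$

Let $B=\lceil10/\sqrt\tau\rceil$ and $w=1/B$. The entries of $p$ that are at most $2w$ have total mass at most $(0.04+o(1))R<\beta$, so $r$ vanishes on them. There are $(1+o(1))nw$ entries in $[w,2w]$, which exceeds $2NB$ because $N=o(R)$. From these voters choose disjoint blocks $I_j^+,I_j^-$ of size $B$, for $j\in[N]$. For a column $x$ define
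$$C_j^\pm=\#\{i\in I_j^\pm:x_i<w\},\qquad \bar C_j=\frac{C_j^++C_j^-}2,\qquad W_j=\frac{C_j^+-C_j^-}2,$$
$$Y(x)=S_r(x)+\sum_j\bar C_j.$$
Call $x$ *critical* if $Y(x)\ge H-2\theta N$.

*Flip $j$* exchanges the entries of $x$ in $I_j^+$ with those in $I_j^-$, along a fixed bijection. It negates $W_j$ and preserves the other $W_{j'}$. It also preserves $Y$, $\beta$, regularity and the uniform measure.

> **Algorithm 1: From samples to a profile**
> 1. Draw $p$ as in Step 1, and give this column to a uniformly random alternative $c$.
> 2. Give every other alternative an independent uniform column.
> 3. For each of these columns that is critical, take a fresh sample $g\in\mathbb R^N$ and perform flip $j$ for every $j$ with $W_jg_j<0$.
> 4. Output $c$ and the profile defined by the columns.

**Claim 3.** *There is an absolute constant $C_1\ge3$ such that $\Pr[U\text{ is critical}]\le n^{C_1}/m$. If the samples are Gaussian, then given $p$ and $c$, the other final columns are independent and uniform.*

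*Proof.* For a uniform column the $C_j^\pm$ are independent $\mathrm{Bin}(B,1/B)$ variables, independent of $S_r$. They satisfy
$$\ln\mathbb Ee^{yC_j^\pm}\le e^y-1\qquad(y\in\mathbb R).\tag{6}$$
Thus $\ln\mathbb Ee^{\theta\bar C_j}\le u$, and Markov's inequality bounds the probability of being critical by $\Gamma e^{2\theta^2N}$. This proves the first statement.

Now condition on the orbit of a column under flips. The orbit determines criticality, and the column is uniform on it. With Gaussian samples, line 3 gives each pair of blocks with $W_j\ne0$ a fresh uniform orientation and leaves the other pairs alone. The column remains uniform on its orbit. ∎

The test gives up if $p$ is not regular or if it needs more than $n^{C_1+1}\le N^{2C_1+2}$ samples. This has probability $o(1)$, and the exponent does not depend on $k$. In the analysis we may therefore give every column its own independent sample, and skip line 3 when $p$ is not regular.

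**Step 3. Compare the scores.** Apply the DKW inequality to each voter's positions before the flips. W.h.p. every interval $J$ contains $m\cdot\mathrm{length}(J)\pm m^{2/3}$ of them. Only $n^{O(1)}$ columns are then changed. Hence w.h.p. every lift of every alternative satisfies
$$\text{cost}=m\cdot\text{length}+o(m).\tag{7}$$

**Claim 4.** *If the samples come from $P_{k,v}$, then w.h.p. $c$ has a feasible lift of length $\beta-G$.*

*Proof.* W.h.p. $\|v\|_1\ge\sqrt N/2$ and $\|v\|_\infty\le N^{-1/3}$. Fix such a $v$ and put $s_j=\operatorname{sgn}v_j$. Let $q$ equal $w$ on the blocks $I_j^{s_j}$ and $r$ elsewhere. Then $q\le p$, the length of $q$ is $\beta+N-G-NBw=\beta-G$, and
$$S_q(x)=Y(x)+\sum_js_jW_j.$$
We bound the probability that a final column has $S_q\ge H$.

Suppose first that the column is not critical. Then it was not changed, and $S_q\ge H$ forces $\sum_js_jW_j>2\theta N$. By (6),
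$$\ln\mathbb Ee^{\theta\bar C_j+2\theta s_jW_j}\le e^{3\theta/2}+e^{-\theta/2}-2\le u+\theta^2.$$
So this case has probability at most
$$\mathbb E\exp\Big(\theta(S_q(U)-H)+\theta\Big(\sum_js_jW_j-2\theta N\Big)\Big)\le\Gamma e^{-\theta^2N}.$$

For the critical case, we get an upper bound by performing the flips whether or not the column is critical. After the flips, $S_q=S_r+\sum_jZ_j$, where
$$Z_j=\bar C_j+|W_j|\operatorname{sgn}g'_j,\qquad g'_j=s_jg_j.$$
By (3),
$$\mathbb E_{P_{k,v}}e^{\theta\sum_jZ_j}\le M_ke^{\zeta^2}\prod_j\mathbb Ee^{\theta Z_j-\zeta|v_j|g'_j},\tag{8}$$
where on the right the $g'_j$ are independent standard Gaussians.

Under that law $Z_j\sim\mathrm{Bin}(B,1/B)$, and $\operatorname{Cov}(Z_j,g'_j)=\sqrt{2/\pi}\,\mathbb E|W_j|$. The event that exactly one of $C_j^\pm$ is zero shows that $\mathbb E|W_j|\ge e^{-1}(1-e^{-1})-o(1)$. So the covariance is at least $0.18$. The exponential moments of $Z_j$ are bounded uniformly in $B$. Taylor's theorem and (6) therefore give, for $a\in[0,1]$,
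$$\ln\mathbb Ee^{\theta Z_j-ag'_j}\le u-0.18\,\theta a+a^2/2+O(\theta^3+a^3).$$

Take $\zeta=\theta\sqrt N/40=O(\sqrt{\ln n})$ and $a=\zeta|v_j|$. The error terms sum to $O(N\theta^3+\zeta^3\|v\|_\infty)=o(1)$. The logarithm of (8) is thus at most
$$Nu-0.09\,\theta\zeta\sqrt N+\tfrac32\zeta^2+\ln M_k+o(1)\le Nu-\theta^2N/1000.$$
So this case has probability at most $\Gamma e^{-\theta^2N/1000}$.

By (5), the expected number of columns with $S_q\ge H$ is at most $2n^{23}n^{-35}=o(1)$. ∎

We next check that the planting does not also help the rivals of $c$.

**Claim 5.** *For either kind of samples, w.h.p. every feasible lift of every $a\ne c$ has length greater than $\beta(X_a)-2$. For Gaussian samples this also holds for $a=c$.*

*Proof.* Fix $p$, $c$ and, if present, $v$. W.h.p. every final column $x=X_a$ with $a\neq c$ is regular and satisfies
$$\sum_i\big(\min(p_i,x_i)-p_ix_i\big)=n/12+o(n).\tag{9}$$
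Indeed, before the flips this sum has mean $\sum_ip_i(1-p_i)/2$, and by Hoeffding's inequality it is within $2R$ of its mean for all $a$. The flips affect only $2NB=o(n)$ coordinates.

Fix $a$ and condition on such a value $X_a=x$. Call a lift $q\le x$ *short* if its entries are multiples of $1/n$ and its length is at most $\beta(x)-1$. Rounding a lift down preserves feasibility and adds at most 1 to its length. So it suffices to show that no short lift is feasible.

A short $q$ lies outside $Q$. By Lemma 1 and (2),
$$T:=\Pr[S_q(U)\ge H]\ge n^3/m.$$
(If $|q|>H$, use Lemma 1 with $z=|q|$ to get $T\ge m^{-o(1)}$.) We claim that
$$\Pr[S_q(U)\ge H\text{ and }U\text{ is not critical}]\ge n^3/(2m).\tag{10}$$

If $T\ge2n^{C_1}/m$, this follows from Claim 3. Otherwise $T=m^{-1+o(1)}$, and Lemma 1 gives $H-|q|=(1/\sqrt3+o(1))R$. Since $\mathbb EY(U)=|p^{(\beta)}|+G$, criticality also requires $Y$ to exceed its mean by $(1/\sqrt3+o(1))R$.

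The average $(Y(U)+S_q(U))/2$ is a sum of $n$ independent $[0,1]$-valued variables. Its summands are within total $L^1$ distance $o(n)$ of those of $(S_p(U)+S_x(U))/2$. By (2) and (9), its variance is
$$\tfrac14\big(\tfrac n6+\tfrac n6+\tfrac{2n}{12}\big)+o(n)=\tfrac n8+o(n).$$
By Lemma 1, the probability that $U$ is critical and $S_q(U)\ge H$ is at most $m^{-4/3+o(1)}$. This proves (10).

Noncritical columns are never changed. So $q$ is feasible with probability at most $(1-n^3/(2m))^{m-2}\le e^{-n^3/3}$. A union bound over the at most $(n+1)^n$ short lifts, and over $a$, proves the first statement. For $a=c$ and Gaussian samples, the other final columns are uniform, so the bound $T\ge n^3/m$ suffices for the same union bound. ∎

**Step 4. Use Alg to distinguish the samples.** Put $t=m(\beta-G+1)$. Flips preserve $\beta(\cdot)$, so Claims 2, 4 and 5 together with (7) show that w.h.p.:

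- with pancake samples, $c$ has score at most $t$ and every other alternative has score above $t$;
- with Gaussian samples, $c$ has score above $t$.

For part 1, the test answers "Gaussian" exactly when Alg returns an alternative other than $c$. With pancake samples this has probability $o(1)$, because Alg is errorless.

With Gaussian samples, Claim 3 shows that $(c,X)$ has joint density $f(X_c)/m$. The marginal density of $X$ is $\frac1m\sum_af(X_a)$. Under IC this has mean 1 and variance at most $\|f\|_\infty/m\le n^{-2}$. So the profile is within total variation distance $1/n$ of IC, and Alg succeeds with probability at least $\varepsilon-1/n$. It returns $c$ with probability at most $\|f\|_\infty/m\le n^{-2}$. The test has advantage $\varepsilon-o(1)$.

For part 2, the test answers "Gaussian" exactly when Alg returns NO for $c$ and $t$. With pancake samples this again has probability $o(1)$. The threshold $t$ takes at most $n+1$ values. For each fixed $c$ and $t$, Alg fails with probability at most $1/m$ under IC. With Gaussian samples it therefore fails with probability at most $(n+1)\|f\|_\infty/m=o(1)$. The test has advantage $1-o(1)$.

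Both tests use $N^{2C_1+2}$ samples, run in time $m^{O(1)}$, and work for every fixed $k$. This contradicts Assumption 1. ∎

## 4 Average-Case Easiness above $\log^3m$ Voters

The reduction above needs $N=o(R)$, which fails when $\gamma\ge3$. We now show that this limit is inherent for finding the winner.

### 4.1 Easiness of Finding the Dodgson Winner

**Theorem 2 (Average-case easiness of the Dodgson winner).** *There is an errorless randomized polynomial-time algorithm that finds a Dodgson winner with probability $1-o(1)$ under IC, whenever $m\to\infty$ and $n/(L^3\ln^2L)\to\infty$.*

**Proof.** A *fractional lift* of $c$ specifies, for each voter, a distribution on the number of places by which $c$ is raised. Equivalently, it specifies a random threshold $q_i\le X_{i,c}$. Its cost is the expected number of swaps. Let $y_{i,b}$ be the probability that $b$ is above $c$ in vote $i$ afterwards, and call $\sum_iy_{i,b}$ the *load* of $b$.

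Let $V_c(z)$ be the least cost of a fractional lift with all loads at most $z$. This is a linear program with at most $nm$ variables. With $h=H-1$, the value $V_c(h)$ is a lower bound on the Dodgson score of $c$.

Put $\rho=(L^3\ln^2n/n)^{1/8}$ and $D=\lceil\rho/\tau\rceil$. The hypothesis gives $\rho\to0$. We have $D^2/R\ge\rho^{-2}\ln n=\sqrt{\ln n}\,(n/L^3)^{1/4}$ and $R\ge L^2$. Hence
$$D\tau\to0,\qquad D=\omega(L),\qquad D^2/R=\omega(\ln n),\qquad D^2/R=\omega(L)\ \text{ if }n>L^7.\tag{11}$$

> **Algorithm 2: Certifying a Dodgson winner**
> 1. Compute $V_a(h)$ for all $a$, and let $c$ be the first minimizer.
> 2. Compute a fractional lift attaining $V_c(h-D)$. If none exists, return Failure.
> 3. Sample $n^2$ lifts from it, independently across voters and trials.
> 4. If some sampled lift is feasible and costs less than $\min_{a\ne c}V_a(h)$, return $c$. Otherwise return Failure.

The algorithm is errorless and runs in polynomial time. Let $\mathcal T$ be the event that all columns are regular and that, for all $b\ne c$,
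$$S_{X_c}(X_b)\le h+2R,\qquad V_c(h)\ge m^{1/5}R/100.\tag{12}$$

This event holds w.h.p. Regularity follows from (1), and the first inequality from Hoeffding's bound for $\mathrm{Bin}(n,1/2)$. For the second, fix a regular $X_c$. By Lemma 1, each $b$ independently has $S_{X_c}(X_b)\ge|X_c|+0.51R\ge h+R/100$ with probability at least $m^{-0.79}$. Except with probability $o(1/m)$, there are at least $m^{1/5}$ such $b$. Each must be passed at least $R/100$ times in expectation.

**Step 1. The leader has a large lead.** Let $\mathcal G_c$ be the event that $|X_c|\ge n/2-R$ and
$$(1+1/n)\,V_c(h-D)<\min_{a\ne c}V_a(h).$$
These events are disjoint, and on $\mathcal G_c$ line 1 selects $c$.

**Claim 6.** *W.h.p. one of the events $\mathcal G_c$ holds.*

*Proof.* Fix $c$ and put $\eta=200D/n$. Obtain $X'$ from $X$ as follows. Select each voter independently with probability $\eta$. For each selected voter $i$, replace $X_{i,c}$ by $\min(X_{i,c},U_i)$, where $U_i$ is fresh and uniform. Write $V'$ for the new program values.

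Let $\mathcal E_c$ be the event that $\mathcal T$ holds and line 1 selects $c$. We show that every $X\in\mathcal E_c$ gives $X'\in\mathcal G_c$ with probability $1-o(1)$, uniformly in $X$ and $c$.

Take a lift attaining $V:=V_c(h)$, and mix it with the empty lift, giving the latter weight $D/(2R)$. The mixture costs $(1-D/(2R))V$, and by (12) its loads are at most $h+D$. Use its thresholds in $X'$, capped at the new positions of $c$. Neither the cost nor any $y_{i,b}$ increases. Moreover, $y_{i,b}$ drops to zero if $i$ is selected and $U_i<X_{i,b}$.

Consider any $b$ whose load exceeds $h-D\ge0.4n$. At most $0.2n$ entries of $X_b$ are below $0.1$, so the expected drop in its load is
$$\eta\sum_iy_{i,b}X_{i,b}\ge0.02\,\eta n=4D.$$
By the Chernoff bound, the drop is at least $2D$ except with probability $e^{-D/2}=o(1/m)$. So w.h.p.
$$V'_c(h-D)\le(1-D/(2R))V.$$

Also w.h.p., at most $400D$ voters are selected. For $a\ne c$, take a fractional lift of $a$ in $X'$ and use the same thresholds in $X$. No load increases, and the cost increases by at most one per selected voter. Hence
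$$V'_a(h)\ge V_a(h)-400D\ge V-400D.$$
By (12), $(D/(2R)-1/n)V>400D$. Finally, $|X'_c|\ge n/2-R/2-400D\ge n/2-R$. Thus $X'\in\mathcal G_c$.

When $X$ is uniform, the density of $X'$ at a point of $\mathcal G_c$ is
$$\prod_i\big(1+\eta(1-2X'_{i,c})\big)\le e^{2\eta R}=e^{400D\tau}=1+o(1).$$
Therefore $(1-o(1))\Pr[\mathcal E_c]\le\Pr[X'\in\mathcal G_c]\le(1+o(1))\Pr[\mathcal G_c]$. Summing over $c$ proves the claim. ∎

**Step 2. Few constraints are nearly tight.** Put $z=h-D$ and $\lambda=D/(3R)$. By (11), $\lambda=\omega(\tau)$ and $\lambda=o(1)$. For a fractional lift with loads at most $z$, let $\ell_b\ge0$ be $z$ minus the load of $b$.

**Claim 7.** *If $n\le L^7$, then w.h.p. every fractional lift of every $c$ with loads at most $z$ satisfies $\sum_{b\ne c}e^{-\lambda\ell_b/2}\le n^7$.*

*Proof.* Divide $[0,1]$ into $m^4$ equal cells. W.h.p. no voter has two positions in one cell.

Fix $c$ and condition only on a regular value $X_c=p$. Let $\mathcal F$ consist of the functions $F(x)=\sum_if_i(x_i)$ in which each $f_i$ is nonincreasing, is constant on cells, takes values in $\{0,1/n,\dots,1\}$, and vanishes on $[p_i,1]$. Each $f_i$ is determined by $n$ breakpoints, so $\mathcal F$ has at most $(m^4+1)^{n^2}\le e^{n^3}$ members.

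For $F\in\mathcal F$ and an integer $j$, the number of $b\ne c$ with $F(X_b)\ge j$ is binomial, say with mean $\nu$. Except with probability $2e^{-n^4}$, this number is at most $2\nu+n^4$, and is positive if $\nu\ge n^4$. Only $0\le j\le n$ is nontrivial. By a union bound, w.h.p. these statements hold for all $c$, $F$ and $j$.

Now take any fractional lift with loads at most $z$. Rounding each $y_{i,b}$ down to a multiple of $1/n$ gives an $F\in\mathcal F$ with
$$z-\ell_b-1\le F(X_b)\le z\qquad\text{for all }b\ne c.$$
Hence $\Pr[F(U)\ge z+1]<n^4/(m-1)$. We claim that some $0\le\theta=O(\tau)$ satisfies
$$\mathbb Ee^{\theta(F(U)-z-1)}\le n^5/(m-1).$$

Let $\mu=\mathbb EF(U)$. If $\mu\le z-5R$, take $\theta=\tau$ and use Hoeffding's lemma. Otherwise $|p|-\mu=O(R)$, so (2) applies. In that case $\mu\le z+1$, since Lemma 1 gives $\Pr[F(U)\ge\mu]=m^{-o(1)}$. Lemma 1 at the point $z+1$ then supplies $\theta$.

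By Markov's inequality and the counting bound, for each integer $j\ge0$ the number of $b$ with $\ell_b\le j$ is at most $2n^5e^{\theta(j+2)}+n^4\le4n^5e^{\theta j}$. Group the alternatives by $\lceil\ell_b\rceil$. Since $\theta\le\lambda/2$, the sum in the claim is at most $8n^5(n+1)\le n^7$. ∎

**Step 3. Round the fractional lift.** Fix a profile that satisfies $\mathcal T$, some $\mathcal G_c$, and the conclusion of Claim 7 if $n\le L^7$. Consider one trial in line 3.

The number of votes in which $c$ passes $b$ is a sum of independent Bernoulli variables. By (12) its mean is at most $3R+\ell_b$. The constraint of $b$ is violated only if this number falls more than $D+\ell_b$ below its mean. By the Chernoff bound, this has probability at most
$$\exp\big(-\lambda(D+\ell_b)+\lambda^2(3R+\ell_b)/2\big)\le e^{-D^2/(6R)}e^{-\lambda\ell_b/2}.$$
Sum over $b$, using Claim 7 if $n\le L^7$ and the trivial bound $m$ otherwise. By (11), the trial is infeasible with probability at most $n^{-2}$.

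By Markov's inequality, the trial costs at most $(1+1/n)V_c(h-D)$ with probability at least $1/(n+1)$. So it passes line 4 with probability at least $1/(2n)$, and all $n^2$ trials fail with probability at most $e^{-n/2}$. ∎

### 4.2 Easiness of the Young Score

For an alternative $c$, let $S_b$ be the number of voters who prefer $b$ to $c$, and let $S^*=\max_{b\ne c}S_b$.

**Theorem 3 (Average-case easiness of the Young score).** *There is a constant $C_0$ such that the following holds under IC for all large $m$ and all $n\ge C_0L^3$. With probability at least $1-1/m$, the Young score of a given $c$ equals $\min\{n,\,2(n-S^*)-1\}$ and an errorless randomized polynomial-time algorithm certifies this value.*

**Proof.** If $S^*<n/2$, the score is $n$. Otherwise, any set of voters in which $c$ beats its strongest opponent has size at most $2(n-S^*)-1$. To attain this bound, it suffices to delete $2S^*-n+1$ voters such that, for each $b$, at most $S^*-S_b$ of them prefer $c$ to $b$.

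The algorithm first samples positions consistent with the profile, by sorting $m$ uniform numbers for each voter. It then forms
$$I=\{i:X_{i,c}\ge1-12\tau\},\qquad K=\{b\ne c:S_b>S^*-144L\}.$$
It deletes $2S^*-n+1$ voters of $I$ who rank all of $K$ above $c$. It answers only if this is possible and $c$ becomes the Condorcet winner, so it is errorless.

The size of $I$ is binomial with mean $12R$. For each $b$, the number of voters in $I$ who prefer $c$ to $b$ is binomial with mean $72L$. So except with probability $O(m^{-3/2})$, the column $X_c$ is regular, $S^*\le n/2+2R$, the set $I$ has at least $6R$ members, and each of these numbers is at most $144L$. In particular, no $b\notin K$ can obstruct the deletion.

It remains to bound the size of $K$. Condition on a regular $X_c$, and let $T(j)=\Pr[S_b\ge j]$. This is the tail of a sum of independent Bernoulli variables, so it is log-concave. Let $j_1=\lceil n/2+2R\rceil$. By Lemma 1, for every integer $j\le j_1$,
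$$\ln\frac{T(j)}{T(j+1)}\le\frac{-\ln T(j_1+\lceil R\rceil)}{R}=O(\tau).$$
Since $L\tau\le C_0^{-1/2}$, a large $C_0$ ensures $T(S_b)\le2T(S^*+1)$ for all $b\in K$ whenever $S^*\le j_1$.

Represent $S_b$ as $\max\{j:T(j)\ge\omega_b\}$, with independent uniform $\omega_b\in[0,1]$. Then $T(S^*+1)<\min_a\omega_a$, so every $b\in K$ has $\omega_b<2\min_a\omega_a$. The $(j+1)$-st smallest of these variables is less than twice the smallest with probability exactly $2^{-j}$. So $K$ has at most $\lceil3L\rceil$ members, except with a further probability of $m^{-2}$.

At most $144L\lceil3L\rceil$ voters of $I$ then prefer $c$ to a member of $K$. This is at most $R$ for large $C_0$. At least $5R\ge2S^*-n+1$ voters remain available, so the algorithm succeeds. ∎

Exhaustive search computes the Young score in polynomial time when $n=O(\log m)$. The Young half of the conjecture in [15] thus remains open only for $\omega(\log m)\le n<C_0\log^3m$, where exhaustive search takes quasi-polynomial time.

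## 5 Conclusion

Under IC, Dodgson winners can be found and certified in polynomial time w.h.p. once there are slightly more than $\log^3m$ voters. Under Assumption 1 with any exponent above $1/2$, the exponent 3 cannot be lowered, and the hardness holds in every neutral model.

Several questions remain. Our lower bound concerns errorless algorithms and says nothing about heuristics that may err. It would be valuable to derive it from a worst-case assumption, and to extend it to $\omega(\log m)\le n\le\log^2m$. We also leave open the complexity of the exact Dodgson score under IC for $n$ between $\log^3m$ and $m^2$.

## A Proof of Lemma 1

Let $\Lambda(\theta)=\ln\mathbb Ee^{\theta S}$. Let $\Pr_\theta$ be the tilted law, with density $e^{\theta S-\Lambda(\theta)}$. Under it the summands remain independent and $[0,1]$-valued, and $S$ has mean $\Lambda'(\theta)$ and variance $s^2\le n/4$. Also $|\Lambda'''|\le n$. So for $\theta=O(\tau)$,
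$$\Lambda(\theta)=\mu\theta+\sigma^2\theta^2/2+o(L),\qquad\Lambda'(\theta)=\mu+\sigma^2\theta+o(R).$$

For $a\in\{10,\sqrt n\}$, the equation $\Lambda'(\theta)=z+a$ therefore has a root $\theta_a\ge0$ with $\theta_a=(z-\mu)/\sigma^2+o(\tau)$. It satisfies
$$\Lambda(\theta_a)-\theta_az=-\frac{(z-\mu)^2}{2\sigma^2}+o(L).$$
Changing measure gives
$$e^{\Lambda(\theta_a)-\theta_az}\ \ge\ \Pr[S\ge z]\ \ge\ e^{\Lambda(\theta_a)-\theta_az}\,e^{-2a\theta_a}\,\Pr\nolimits_{\theta_a}[z\le S\le z+2a].$$

For $a=\sqrt n$, Chebyshev's inequality makes the last probability at least $3/4$, and $a\theta_a=O(\sqrt L)$. This proves the asymptotic formula for $\Pr[S\ge z]$.

For $a=10$, the last probability is $\Omega(n^{-1/2})$. If $s\le9$, this follows from Chebyshev's inequality. If $s>9$, the Berry–Esseen theorem puts the distribution function of the standardized sum within $1/s$ of $\Phi$. Since $\Phi(10/s)-\Phi(-10/s)\ge4/s$, the probability is at least $2/s$.

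So $\theta=\theta_{10}$ has all the stated properties for large $n$. For the Bernoulli sums used in Algorithm 1, it can be computed by bisection. ∎
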